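# Learning under persistent motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in an environment that may change completely from one step to the next, but changes persistently. Examples come from an unknown population in which each individual moves with its own constant velocity, or more generally along its own piecewise polynomial path. At each step the learner sees the present position of one new individual, and it never sees a velocity. We show that over $n$ steps the learner can match the best halfspace of each step up to an average excess error of $\mathrm{poly}(d,b,\log n)\,n^{-1/3}$, where $d$ is the dimension and $b$ is the number of bits per coordinate. Nothing is assumed about the distribution of positions, velocities or labels. The exponent $1/3$ is optimal in every dimension, and it is the same as for a distribution that drifts by only $1/n$ per step. The main tool is a substitute for polynomial partitioning whose cost is polynomial in the dimension.

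## 1 Introduction

Nearly all guarantees for learning in a changing environment assume that a hypothesis which is good now was also good a short while ago. If consecutive distributions are within $L_1$ distance $\Delta$, then minimizing the error on recent examples comes within $O((d\Delta)^{1/3})$ of the best hypothesis in a class of VC dimension $d$, and this is optimal [BL97, Lon99]. Later work measures the drift by quantities adapted to the class [MM12, BN26], removes the need to know its size [MU23], and gives efficient algorithms for halfspaces [HKY15, MCDD26]. These bounds are useful when the relevant change in a typical step is small.

Freund and Mansour [FM97] proposed that fast change can be tolerated if its direction persists. They let the distribution move at a constant rate along the segment between two fixed distributions, and showed that a signed average of past errors is nearly as accurate as in the stationary case. But such a segment has length at most 2, so an exactly linear drift that lasts $n$ steps changes the distribution by at most $2/n$ per step. Their model therefore leaves open whether persistence can really take the place of slowness.

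We attach the persistence to the examples themselves. There is an unknown population of labeled points, and each point moves with its own velocity. The example at time $t$ is a fresh random member of the population, seen at its position at time $t$. Repeated surveys have this form: each person's income and debt follow a personal trend, but nobody is interviewed twice. We also allow polynomial paths, and a bounded number of moments at which an individual jumps or changes its label. The linear drift of [FM97] is the case in which every individual stands still except for one jump at a uniformly random time.

In this model consecutive distributions can have disjoint supports. Take two equally likely individuals on the line, one at $2t$ with label 0 and one at $2t+1$ with label 1. The thresholds $2t+\frac12$ and $2t+\frac32$ agree on every example before time $t$, yet their errors at time $t$ are $0$ and $\frac12$. So no function of the past errors of a hypothesis, linear or not, estimates its present error. In a general population there is also no common motion to subtract, since individuals at the same place may have unrelated velocities.

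We show that the best halfspace can nevertheless be tracked. For constant velocities, and inputs with $d$ coordinates of $b$ bits each, the average excess error over $n$ steps is

$$\tilde O\left(\left(d^4b^2/n\right)^{1/3}\right).$$

The speeds may be exponential in $b$. We also prove a lower bound of $\Omega((d/n)^{1/3})$. Thus, up to factors polynomial in $d$, $b$ and $\log n$, *persistent motion at any speed is exactly as hard as slow drift with $\Delta=1/n$*. The upper bound extends to Boolean functions of several halfspaces, such as decision trees and threshold networks.

The closest earlier models are those of [FM97] and of Bartlett, Ben-David and Kulkarni [BBK00]. The latter restricts the sequence of target concepts, whereas we have no target concept and restrict the motion of the data. Geometers know that a small sample of trajectories represents a moving point set at all times [ABG+05, DKK+16], but there the trajectories are given. Estimation of an evolving distribution from snapshots has been studied under regularity assumptions on the evolution [YNCY25, Kim26].

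Counting the possible trajectories gives only the rate $n^{-1/4}$. We show that this weaker rate is the true one for constant-velocity motion on a cycle, so our result has to use geometry. The geometric statement is that every hypothesis can be *carried back in time*. It agrees at time $t$, on most of the population, with a function of place and time that changes slowly along every trajectory, and this function can be evaluated on old examples. Polynomial partitioning [GK15, Gut15] suggests such a statement in fixed dimension. To get polynomial dependence on the dimension, we replace the cells of a partition by directions in a space of polynomials, and balance the population there by one linear map that works at all times.

Section 2 defines the model, and Section 3 proves the geometric statement. Section 4 turns it into an estimator of the errors, and Section 5 into a learning algorithm. Section 6 gives the lower bounds, and Section 7 lists what remains open.

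## 2 Preliminaries

Inputs lie in the integer grid $X=\{-2^b,\ldots,2^b\}^d$, labels lie in $\{0,1\}$, and there are $n\ge2$ steps. Real inputs are treated in Section 5.2. A *trajectory* $\omega$ is a sequence of examples $\omega(t)=(x_\omega(t),y_\omega(t))$, $1\le t\le n$.

Fix $k,r\ge1$. Let $\Omega$ be the set of trajectories for which $\{1,\ldots,n\}$ splits into at most $r$ intervals, on each of which the label is constant and the input is a polynomial in $t$ of degree at most $k$. Constant velocity is the case $k=r=1$. A piece is determined by its starting time, its label and its first $k+1$ positions, so $\ln|\Omega|=O(r(kdb+\log n))$.

A *population* is a distribution $\mathcal P$ on $\Omega$, and $\mathcal P_t$ denotes the law of $\omega(t)$ for $\omega\sim\mathcal P$. The examples $Z_t=(x_t,y_t)$ are independent, with laws $\mathcal D_t$. Our assumption is that for some population,

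$$\|\mathcal D_t-\mathcal P_t\|_1\le\gamma\qquad(1\le t\le n).\tag{1}$$

The learner knows $n,d,b,k,r$, but neither $\mathcal P$ nor $\gamma$.

Let $\mathcal H$ be a class of functions $X\to\{0,1\}$, each a Boolean function of at most $q$ halfspaces. For the class of all halfspaces, $q=1$ and $\ln|\mathcal H|=O(d^2b)$. Write $\epsilon_t(h)=\Pr\{h(x_t)\ne y_t\}$ and $\epsilon_t^*=\min_{h\in\mathcal H}\epsilon_t(h)$. The learner predicts $y_t$ from $x_t$ and the earlier examples, and $\epsilon_t^{\rm alg}$ is its probability of error. Its *average excess error* is

$$\frac1n\sum_{t=1}^n(\epsilon_t^{\rm alg}-\epsilon_t^*).$$

The comparison hypothesis may change at every step.

Every halfspace on $X$ can be written as $\{\ell>0\}$, where $\ell$ is affine, $|\ell|\ge2$ on $X$, and the coefficients of $\ell$ are at most $2^{O(d(b+\log d))}$ in absolute value. To see this, apply Cramer's rule to a vertex of the polyhedron of such functions. Hence there is $R=2^{O(d(b+\log d))}$ such that each of these functions has constant sign, and satisfies $1\le|\ell|\le R$, on every cube $x+[-3/R,3/R]^d$ with $x\in X$. We take $R>6$, let $X^+$ be the union of these disjoint cubes, and extend each hypothesis to be constant on each cube.

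The letters $C,c$ denote positive constants, absolute unless stated otherwise, and $\tilde O$ hides powers of $\log(ndqr)$. Our bounds use one parameter $K\ge r+\ln(2n|\mathcal H||\Omega|)$, taken large enough for Theorem 4. The proof shows that we may take

$$K=\ln|\mathcal H|+\tilde O\Big(qd^2b\,r\big(rk+(r-1)db\big)\Big).\tag{2}$$

We will need Newman's approximation of a step function [New64]. Its use for combinations of halfspaces goes back to [BRS95]. The degree of a rational function is the larger of the degrees of its numerator and denominator.

**Lemma 1 (Newman).** *For $\Lambda\ge2$ and $0<\delta\le\frac12$ there is a rational function $\chi:\mathbb R\to[0,1]$, with positive denominator and degree $O(\log\Lambda\,\log(1/\delta))$, such that $|\chi(z)-\mathbf 1\{z>0\}|\le\delta$ whenever $1\le|z|\le\Lambda$.*

*Proof.* Choose the least integer $l$ with $9^{-l}\le\delta$. Put $P(z)=\prod_{i=0}^{\lfloor\log_2\Lambda\rfloor}(z+2^i)^{2l}$ and $\chi(z)=P(z)/(P(z)+P(-z))$. For $1\le z\le\Lambda$, every factor of $P(-z)/P(z)$ is at most 1, and the factor with $2^i\le z<2^{i+1}$ is at most $9^{-l}$. For negative $z$ use $\chi(-z)=1-\chi(z)$. ∎

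## 3 Carrying a hypothesis back in time

A *transport* is a family $g$ of functions $g_{t,h}:\{1,\ldots,n\}\times X\to[0,1]$, one for each time $t$ and hypothesis $h$. We think of $g_{t,h}(s,x)$ as a guess of how $h$ will classify, at time $t$, an individual that is at $x$ at time $s$. The *error* of $g$ on a population $\mathcal P$ is

$$\max_{t,h}\ \mathrm E_{\omega\sim\mathcal P}\big|g_{t,h}(t,x_\omega(t))-h(x_\omega(t))\big|,$$

and its *variation* is

$$\max_{\omega\in\Omega}\ \sum_{s=1}^{n-1}\max_{t,h}\big|g_{t,h}(s+1,x_\omega(s+1))-g_{t,h}(s,x_\omega(s))\big|.$$

The maximum over $(t,h)$ is inside the sum. The obvious choice $g_{t,h}(s,x)=h(x)$ has no error, but its variation can be $n-1$. We will achieve error $\nu$ with variation $K/\nu^2$.

Fix a degree $S\ge1$ for space and a degree $T$ for time, and put $M=\binom{S+d}{d}$ and $N=(T+1)M$. For $t\in\mathbb R$ and $p\in\mathbb R^{d+1}$ let

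$$\Phi(t,p)=(1,t)^{\otimes T}\otimes p^{\otimes S}\ \in\ \mathrm{Sym}^T(\mathbb R^2)\otimes\mathrm{Sym}^S(\mathbb R^{d+1})\cong\mathbb R^N .$$

In the standard orthonormal basis, the coordinates of $\Phi$ are positive multiples of the monomials $t^ip^a$ with $i\le T$ and $|a|=S$. Given an invertible real matrix $A$, define the unit vectors

$$\psi(t,x)=\frac{A\,\Phi(t,(1,x))}{\|A\,\Phi(t,(1,x))\|}.$$

For fixed $t$ they span a space of dimension $M$.

Our transport will consist of quadratic forms in $\psi$. Along a polynomial path, $\psi$ traces a curve whose length is bounded in terms of the degrees alone, whatever $A$ and $N$ are. This controls the variation, and leaves us free to choose $A$ so as to control the error.

### 3.1 Balancing the population at all times

We first spread the population almost evenly over the $M$ available directions, for all $t$ at once. The potential used below is the usual one for Forster's transform and its version for subspaces [For02, BCCT08]. Balancing a high-degree embedding is familiar from complex geometry [Don01], and the appeal to irreducibility is a standard device of invariant theory [Kem78].

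**Lemma 2.** *Let $\mathbf p=(p_0,\ldots,p_d)$ be a random tuple of real polynomials of degree at most $\kappa$, whose coefficient vector has a bounded density of compact support. Let $1\le\kappa\le T$ and $\eta>0$. There is an invertible $A$ such that, for every real $t$, the random point $x=(p_1(t),\ldots,p_d(t))/p_0(t)$ satisfies*

$$\mathrm E\big[\psi(t,x)\psi(t,x)^\top\big]\preceq\frac{1+\eta}{M}\Big(1+\frac{\kappa S}{T+1}\Big)I.$$

*Proof.* In this proof constants may depend on everything except $A$. Let $m=T+\kappa S+1$, so that the claimed bound is $(1+\eta)(m/N)I$. The vector $\Phi(t,\mathbf p(t))$ is a polynomial in $t$ of degree less than $m$. Let $Y(\mathbf p)$ be the $N\times m$ matrix of its coefficients.

For $\mathbf p^0=(1,t^\kappa,0,\ldots,0)$, each of $1,t,\ldots,t^{m-1}$ occurs as a coordinate, up to a positive factor. So $Y(\mathbf p^0)$ has rank $m$. The minors of $Y$ are polynomials in the coefficients of $\mathbf p$, and therefore $Y(\mathbf p)$ has rank $m$ almost surely. With $B=A^\top A$, define

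$$v_A(\mathbf p)=\det\big(Y(\mathbf p)^*BY(\mathbf p)\big),\qquad F(A)=\mathrm E\ln v_A(\mathbf p)-\frac mN\ln\det B .$$

*The potential is bounded below.* Let $U_1$ and $U_2$ be independent Haar-random unitary matrices of orders $2$ and $d+1$, and let $U$ be the unitary map that they induce on $\mathbb C^N$. This representation of $\mathrm U(2)\times\mathrm U(d+1)$ is irreducible.

Regard $\mathbf p^0$ as a tuple of forms of degree $\kappa$ in $\tau\in\mathbb C^2$, and put $\mathbf p^U(\tau)=U_2\mathbf p^0(U_1^{-1}\tau)$. Then $Y(\mathbf p^U)=UY(\mathbf p^0)L$, where $L$ is the matrix of the substitution $\tau\mapsto U_1^{-1}\tau$ on forms of degree $m-1$. The eigenvalues of $L$ are products of eigenvalues of $U_1^{-1}$, so $|\det L|=1$. Let the columns of $O$ be an orthonormal basis of the column space of $Y(\mathbf p^0)$. Then

$$\ln v_A(\mathbf p^U)-\ln v_I(\mathbf p^0)=\ln\det(O^*U^*BUO)\ \ge\ \mathrm{tr}\big(UOO^*U^*\ln B\big).$$

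For the inequality, apply Jensen's inequality $\ln\langle e,Be\rangle\ge\langle e,(\ln B)e\rangle$ to the images under $UO$ of an orthonormal eigenbasis of $O^*U^*BUO$.

By Schur's lemma, the mean of $UOO^*U^*$ is $(m/N)I$. So $v_A(\mathbf p^U)\ge c(\det B)^{m/N}$ for some $U$. By the Cauchy–Binet formula, some $m\times m$ minor $f$ of $AY(\cdot)$ then satisfies $|f(\mathbf p^U)|^2\ge c(\det B)^{m/N}$.

This minor is a real polynomial of degree at most $Sm$ in the coefficients of $\mathbf p$. Let $\|f\|$ be its maximum modulus on a fixed real cube that contains the support of the coefficient vector. The tuples $\mathbf p^U$ lie in a fixed compact set, so equivalence of norms gives $\|f\|^2\ge c(\det B)^{m/N}$. By the Remez inequality [BG73], the part of the cube where $|f|\le\theta\|f\|$ has volume at most $C\theta^{1/(Sm)}$ for $0<\theta\le1$. Since the density is bounded, $\mathrm E\ln|f(\mathbf p)|\ge\ln\|f\|-C$. As $v_A\ge f^2$ on real tuples, we obtain $F(A)\ge-C$.

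*A near minimizer is balanced.* Take $A$ with $F(A)\le\inf F+\beta$, and let $\Pi$ be the orthogonal projection onto the column space of $AY(\mathbf p)$. For a unit vector $e$ and $0<\theta<1$, replacing $A$ by $(I-\theta ee^\top)^{1/2}A$ changes $F$ by

$$\mathrm E\ln(1-\theta\,e^\top\Pi e)-\frac mN\ln(1-\theta)\ \le\ -\theta\,\mathrm E[e^\top\Pi e]+\frac mN\cdot\frac{\theta}{1-\theta}.$$

The change is at least $-\beta$, so $\mathrm E[e^\top\Pi e]\le\frac{m}{N(1-\theta)}+\frac\beta\theta$. Choosing first $\theta$ and then $\beta$ small gives $\mathrm E\,\Pi\preceq(1+\eta)(m/N)I$. For every $t$, the unit vector $\psi(t,x)$ lies in the column space of $AY(\mathbf p)$, and so $\psi\psi^\top\preceq\Pi$. ∎

### 3.2 Separating the two sides of a hypothesis

Next we show that, once the population is balanced, the two sides of any hypothesis occupy almost orthogonal subspaces. The reason is that multiplication by a function of low degree keeps most polynomials of degree $S$ within degree $S$. A similar observation underlies variance bounds for orthogonal polynomial ensembles [BD14].

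**Lemma 3.** *Fix $t$ and $A$. Let $x$ be a random point of $X^+$ with a density, and suppose that $\psi=\psi(t,x)$ satisfies $\mathrm E[\psi\psi^\top]\preceq\frac{1+\eta}MI$. Suppose also that $|h-f|\le\delta$ on $X^+$, where $f$ is a rational function of degree at most $\Delta\le S$ with positive denominator. Then there is a matrix $0\preceq G\preceq I$ such that*

$$\mathrm E\big|\psi^\top G\psi-h(x)\big|\le4\big(\delta^2+d\Delta/S+\eta\big).$$

*Proof.* We work in the $M$-dimensional span of the vectors $\psi(t,\cdot)$, and extend $G$ by zero outside it. The linear functions of $\psi$ form the space $V=\{\lambda P:\deg P\le S\}$, where $\lambda(x)>0$ is the normalizing factor in $\psi$. We view $V$ inside $L^2$ of the law of $x$.

Since $x$ has a density, $\Sigma=\mathrm E[\psi\psi^\top]$ is invertible. Put $\phi=(M\Sigma)^{-1/2}\psi$. The coordinates of $\sqrt M\phi$ are an orthonormal basis of $V$. Define

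$$G=M\,\mathrm E[h\,\phi\phi^\top],\qquad\text{so that}\qquad I-G=M\,\mathrm E[(1-h)\,\phi\phi^\top].$$

The matrix $G$ represents multiplication by $h$ followed by projection onto $V$. Since $h^2=h$, every orthonormal basis $e_1,\ldots,e_M$ of $V$ satisfies

$$\mathrm{tr}(G-G^2)=\sum_i\mathrm{dist}(he_i,V)^2.$$

Let $f_0$ be the denominator of $f$. Choose a basis that begins with a basis of $V'=\{\lambda f_0P:\deg P\le S-\Delta\}$. If $e_i\in V'$ then $fe_i\in V$, so the corresponding term is at most $\delta^2$. Every other term is at most 1. Moreover,

$$\frac{\dim V'}{M}=\prod_{i=1}^d\Big(1-\frac\Delta{S+i}\Big)\ge1-\frac{d\Delta}S .$$

Hence $\mathrm{tr}(G-G^2)\le M(\delta^2+d\Delta/S)$.

Let $G_x=G$ if $h(x)=0$, and $G_x=I-G$ if $h(x)=1$. Then

$$|\psi^\top G\psi-h(x)|=\psi^\top G_x\psi\le2\phi^\top G_x\phi+2\|\psi-\phi\|^2,$$

and $\mathrm E[\phi^\top G_x\phi]=\frac2M\mathrm{tr}(G-G^2)$. The eigenvalues $s_i$ of $\Sigma$ sum to 1 and are at most $(1+\eta)/M$. Therefore

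$$\mathrm E\|\psi-\phi\|^2=\sum_i\big(\sqrt{s_i}-\sqrt{1/M}\big)^2\le\sum_i|s_i-1/M|\le2\eta.$$

Combining these bounds proves the lemma. ∎

The dimension entered only through the ratio $\dim V'/M$. This is why its cost is polynomial even though $M$ is exponentially large.

### 3.3 Constructing a transport

**Theorem 4.** *For every population $\mathcal P$ and every $1/n\le\nu\le1$, there is a transport with error at most $\nu$ on $\mathcal P$ and variation at most $K/\nu^2$.*

*Proof.* We first replace each trajectory by a single rational curve. Let $x^1,x^2,\ldots$ be its polynomial pieces, separated by half-integers $\tau_1<\tau_2<\cdots$. By Lagrange interpolation, we may assume that $\|x^i(t)\|_\infty\le2^b(k+1)n^k$ on $[1,n]$. Put

$$\tilde x(t)=x^1(t)+\sum_i\chi\big(2(t-\tau_i)\big)\big(x^{i+1}(t)-x^i(t)\big).$$

Here $\chi$ comes from Lemma 1 with $\Lambda=2n$, and is accurate enough that $\|\tilde x(t)-x_\omega(t)\|_\infty\le\nu/(8dR)$ for $t=1,\ldots,n$. The coordinates of $\tilde x$ have a common positive denominator $p_0$. This denominator and the numerators have degree at most $\kappa=k+(r-1)\,\tilde O(k+db)$.

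Draw $\omega\sim\mathcal P$, and independently draw $\xi$ uniformly from $[-1/R,1/R]^d$. Form the tuple $(p_0,\,p_0\cdot(\tilde x+\xi))$, and add independent uniform noise from $[-\beta,\beta]$ to each of its $(d+1)(\kappa+1)$ coefficients. The resulting tuple satisfies the assumptions of Lemma 2. Let $x'_t$ be the point that it defines at time $t$.

Given $\omega$ and the noise, $x'_t$ is uniform on a cube. As $\beta\to0$ this cube tends to $\tilde x(t)+[-1/R,1/R]^d$, uniformly over the noise and the finitely many pairs $(\omega,t)$. So for small $\beta$ and all $t\le n$, the point $x'_t$ lies in $X^+$, has a density, and is within total variation distance $\nu/4$ of $x_\omega(t)+\xi$.

Now let $h$ be a Boolean function of the halfspaces $\{\ell_i>0\}$. Take $\chi$ from Lemma 1 with $\Lambda=R$ and accuracy $1/(4qn)$, and substitute the values $\chi(\ell_i(x))$ into the multilinear extension of that Boolean function. The extension is 1-Lipschitz in each variable on $[0,1]^q$. We obtain a rational function that is within $\nu/4$ of $h$ on $X^+$ and has degree at most $\Delta=\tilde O(qdb)$. Choose

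$$S=\lceil16d\Delta/\nu\rceil,\qquad T=\lceil32\kappa S/\nu\rceil .$$

Lemma 2 gives one matrix $A$ for which every $x'_t$ satisfies the assumption of Lemma 3 with $\eta=\nu/16$. Lemma 3 then gives matrices $G_{t,h}$ whose error at $x'_t$ is at most $3\nu/4$. Define

$$g_{t,h}(s,x)=\mathrm E_\xi\big[\psi(s,x+\xi)^\top G_{t,h}\,\psi(s,x+\xi)\big].$$

Since $h(x+\xi)=h(x)$ for $x\in X$, the error of $g$ on $\mathcal P$ is at most $3\nu/4+\nu/4=\nu$.

To bound the variation, fix $\xi$ and one polynomial piece $x^i$ of any trajectory in $\Omega$. Let $\psi_s=\psi(s,x^i(s)+\xi)$, and let $\varphi_s$ be the angle between $\psi_s$ and $\psi_{s+1}$. The nonzero eigenvalues of $\psi_{s+1}\psi_{s+1}^\top-\psi_s\psi_s^\top$ are $\pm\sin\varphi_s$. So every quadratic form with $0\preceq G\preceq I$ changes by at most $\varphi_s$ in this step.

For a standard Gaussian vector $e$, the sign of $\langle e,\psi_s\rangle$ changes between $s$ and $s+1$ with probability $\varphi_s/\pi$. This is the sign of a polynomial in $s$ of degree at most $T+kS\le2T$, and hence $\sum_s\varphi_s\le2\pi T$. Each passage between pieces adds at most 1 to the variation. Averaging over $\xi$, the variation is at most $8rT=O(r\kappa d\Delta/\nu^2)$. This is at most $K/\nu^2$ for $K$ as in (2). ∎

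The transport depends on the unknown population, and the matrix $A$ has far too many entries to be learned. However, a short list of transports serves all populations. The proof is a standard reweighting argument; compare [CW89, HR10].

**Lemma 5.** *For each $1/n\le\nu\le1$ there is a set of at most $e^{K^2/\nu}$ transports, each of variation at most $K/\nu^2$, such that on every population one of them has error at most $3\nu$.*

*Proof.* Fix a transport $g[\mathcal Q]$ from Theorem 4 for every population $\mathcal Q$. Given $\mathcal P$, start with $\mathcal Q$ uniform on $\Omega$. As long as $g=g[\mathcal Q]$ has error greater than $3\nu$ on $\mathcal P$, choose a pair $(t,h)$ that shows this, and put $e(\omega)=|g_{t,h}(t,x_\omega(t))-h(x_\omega(t))|$. Replace $\mathcal Q$ by the distribution proportional to $2^{e}\mathcal Q$.

Since $2^e\le1+e$ on $[0,1]$, the divergence $\mathrm{KL}(\mathcal P\|\mathcal Q)$ changes by

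$$\ln\mathrm E_{\mathcal Q}2^e-(\ln2)\,\mathrm E_{\mathcal P}\,e\ \le\ \nu-3\nu\ln2\ <\ -\nu.$$

It starts at no more than $\ln|\Omega|\le K$, so there are at most $K/\nu$ rounds. The final transport is determined by the list of chosen pairs, and there are at most $(n|\mathcal H|+1)^{K/\nu}\le e^{K^2/\nu}$ such lists. ∎

## 4 Estimating the errors of all hypotheses

Put $\alpha=(K^2/n)^{1/3}$, and assume that $\alpha\le1/4$, since otherwise our bound is trivial. Let $\nu_j=2^{-j}$, and let $J$ be the largest integer with $\nu_J\ge\sqrt\alpha$. We first construct an estimator that receives some help, and then show that the help carries too little information to matter.

### 4.1 Estimating with help

The help has two parts. The first is a tuple $\Gamma=(g^1,\ldots,g^J)$, where $g^j$ belongs to the set given by Lemma 5 for $\nu_j$ and has error at most $3\nu_j$ on $\mathcal P$. The second consists, for each $0\le j\le J$, of a sample $B_j$ of

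$$m_j=\lceil K/(\alpha\nu_j)\rceil$$

entire trajectories from $\mathcal P$, independent of each other and of the examples.

For an example $z=(x,y)$ define

$$f^0_{t,h}(s,z)=0,\qquad f^j_{t,h}(s,z)=|g^j_{t,h}(s,x)-y|\quad(1\le j\le J),\qquad f^{J+1}_{t,h}(s,z)=|h(x)-y|.$$

Let $u^j_{t,h}=f^{j+1}_{t,h}-f^j_{t,h}$ for $0\le j\le J$. For a distribution $Q$ on examples, write $Q[u^j_{t,h}]$ for the mean of $u^j_{t,h}(t,\cdot)$. Then $|u^j_{t,h}|\le1$, and

$$\epsilon_t(h)=\sum_{j=0}^J\mathcal D_t[u^j_{t,h}],\qquad\mathrm E_{z\sim\mathcal P_t}|u^j_{t,h}(t,z)|\le5\nu_j.\tag{3}$$

As $j$ grows, the terms change faster along the trajectories, but they also become smaller.

**Lemma 6.** *For each $0\le j\le J$ there are estimates $\hat u^j_{t,h}$, computed from $\Gamma$, $B_j$ and the examples before time $t$, such that*

$$\frac1n\sum_{t=1}^n\mathrm E\max_h\big|\hat u^j_{t,h}-\mathcal D_t[u^j_{t,h}]\big|\le C(\alpha+\gamma).$$

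*Proof.* We use a standard consequence of Bernstein's inequality and the bound $\ln(2|\mathcal H|)\le K$. Suppose that for each $h$ we average $m$ independent variables, bounded by 2 in absolute value, whose second moments average at most $v$. Then the expected largest deviation of these averages from their means is at most

$$C\big(\sqrt{vK/m}+K/m\big).\tag{4}$$

We drop the index $j$ from $u$, $\nu$ and $m$, and note that $K/m\le\alpha\nu$.

For $j=J$, let $\hat u_{t,h}$ be the average of $u_{t,h}(t,\omega(t))$ over $\omega\in B_J$. By (1), (3) and (4), the error is at most $C(\nu\sqrt\alpha+\alpha\nu)+\gamma$. This suffices because $\nu_J<2\sqrt\alpha$.

For $j<J$, take a window of length $w=\lceil K\nu/\alpha^2\rceil$. For $t\le w$ we use the estimate 0, which contributes at most $w/n\le2\alpha$ to the average. For $t>w$ put

$$e_{t,h}(\omega)=u_{t,h}(t,\omega(t))-\frac1w\sum_{s=t-w}^{t-1}u_{t,h}(s,\omega(s)),$$

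$$\hat u_{t,h}=\frac1w\sum_{s=t-w}^{t-1}u_{t,h}(s,Z_s)+\frac1m\sum_{\omega\in B_j}e_{t,h}(\omega).$$

The first sum evaluates the transported hypothesis on old examples, and the second corrects for the remaining drift. By (1), the mean of $\hat u_{t,h}$ is within $2\gamma$ of $\mathcal D_t[u_{t,h}]$.

Let $a_\omega(s)=\max_{t,h}|u_{t,h}(s+1,\omega(s+1))-u_{t,h}(s,\omega(s))|$. Adding the variations of the two transports and the changes of label gives

$$\sum_sa_\omega(s)\le K/\nu^2+4K/\nu^2+2r\le7K/\nu^2.$$

So the numbers $\beta_t=\mathrm E_{\omega\sim\mathcal P}\sum_{s=t-w}^{t-1}a_\omega(s)$ satisfy

$$\frac1n\sum_{t>w}\beta_t\le\frac{7wK}{n\nu^2}\le\frac{14\alpha}\nu\le14\nu.\tag{5}$$

For $s$ in the window, the second moment of $u_{t,h}(s,Z_s)$ is at most $5\nu+\beta_t+\gamma$. The second moment of $e_{t,h}(\omega)$ is at most $2\beta_t$. By (4), the expected largest error at time $t$ is at most

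$$2\gamma+C\Big(\sqrt{(\nu+\beta_t+\gamma)\,\alpha^2/\nu}+\alpha^2/\nu+\sqrt{\beta_t\,\alpha\nu}+\alpha\nu\Big).$$

Average over $t$, using the concavity of the square root, (5), and $\nu\ge\alpha$. The result is at most $C(\alpha+\gamma+\sqrt{\alpha\gamma})$, which proves the lemma. ∎

### 4.2 Removing the help

Help that can be described in few bits has little effect on a Bayesian prediction at a typical step. Its effect on the mean of a small function is smaller still, which pays for the larger samples $B_j$ at the finer levels. We borrow the combination of an information bound with the minimax theorem from [RV16, BDKP15].

**Theorem 7.** *There are estimates $\hat\epsilon_t(h)$, computed from the examples before time $t$ alone, such that whenever (1) holds,*

$$\frac1n\sum_{t=1}^n\mathrm E\max_{h\in\mathcal H}\big|\hat\epsilon_t(h)-\epsilon_t(h)\big|\le C\Big((K^2/n)^{1/3}+\gamma\Big)\log n.$$

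*Proof.* Call a tuple $(\mathcal P,\mathcal D_1,\ldots,\mathcal D_n,\gamma)$ satisfying (1) an instance. An estimator assigns a point of $[0,1]^{\mathcal H}$ to each of finitely many histories, so the estimators form a compact convex set. For each instance, the left side of the claim minus the right side is a continuous convex function of the estimator.

It is enough to prove the claim on average over any known, finitely supported prior on instances. The minimax theorem then gives an estimator for every finite set of instances, and compactness gives one for all instances.

So let the instance be random, let $\Gamma$ be a fixed function of it, and put $\bar\gamma=\mathrm E\gamma$. Consider three conditional laws of $Z_t$:

- $Q_t$, given $Z_1,\ldots,Z_{t-1}$;
- $Q'_t$, given these examples and $\Gamma$;
- $Q^j_t$, given these examples, $\Gamma$ and $B_j$.

Each is the corresponding conditional expectation of $\mathcal D_t$. Let $\hat\epsilon_t(h)$ be the error of $h$ under $Q_t$. This estimate uses no help. By the decomposition in (3),

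$$|\hat\epsilon_t(h)-\epsilon_t(h)|\le\|Q_t-Q'_t\|_1+\sum_{j=0}^J\Big(\big|Q'_t[u^j_{t,h}]-Q^j_t[u^j_{t,h}]\big|+\big|Q^j_t[u^j_{t,h}]-\mathcal D_t[u^j_{t,h}]\big|\Big).\tag{6}$$

We bound each term after maximizing over $h$, taking expectations and averaging over $t$.

For the first term, the chain rule for mutual information and Lemma 5 give

$$\sum_t\mathrm E\,\mathrm{KL}(Q'_t\|Q_t)=I(\Gamma;Z_1,\ldots,Z_n)\le\sum_{j=1}^JK^2/\nu_j\le2K^2/\alpha=2n\alpha^2.$$

By Pinsker's inequality and Cauchy–Schwarz, this term contributes at most $2\alpha$.

For the second term, the chain rule gives

$$\sum_t\mathrm E\,\mathrm{KL}(Q^j_t\|Q'_t)=I(B_j;Z_1,\ldots,Z_n\mid\Gamma)\le m_j\ln|\Omega|\le2n\alpha^2/\nu_j.$$

For any distributions $Q,Q'$ and any function $u$, write $Q-Q'=(\sqrt Q+\sqrt{Q'})(\sqrt Q-\sqrt{Q'})$. Cauchy–Schwarz and the bound $\sum(\sqrt Q-\sqrt{Q'})^2\le\mathrm{KL}(Q\|Q')$ yield

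$$|\mathrm E_Qu-\mathrm E_{Q'}u|^2\le2\big(\mathrm E_Qu^2+\mathrm E_{Q'}u^2\big)\,\mathrm{KL}(Q\|Q').$$

In every instance, and for every $h$, the second moment of $u^j_{t,h}(t,\cdot)$ under $\mathcal D_t$ is at most $5\nu_j+\gamma$. This function is determined by $\Gamma$. The same bound therefore holds under $Q'_t$ and $Q^j_t$, with $\gamma$ replaced by its conditional mean. By Cauchy–Schwarz, the second term contributes at most

$$\sqrt{4(5\nu_j+\bar\gamma)\cdot2\alpha^2/\nu_j}\le C(\alpha+\bar\gamma).$$

For the third term, insert the estimate $\hat u^j_{t,h}$ of Lemma 6. It is determined by the variables on which $Q^j_t$ is conditioned, so Jensen's inequality gives

$$\mathrm E\max_h\big|Q^j_t[u^j_{t,h}]-\hat u^j_{t,h}\big|\le\mathrm E\max_h\big|\mathcal D_t[u^j_{t,h}]-\hat u^j_{t,h}\big|.$$

By the triangle inequality and Lemma 6, this term also contributes at most $C(\alpha+\bar\gamma)$. Finally, the sum in (6) has $J+1=O(\log n)$ levels. ∎

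## 5 The learning algorithm

At time $t$ the learner chooses a hypothesis $\hat h_t\in\mathcal H$ with the smallest estimate $\hat\epsilon_t(h)$, and predicts $\hat h_t(x_t)$. The estimator solves a finite-dimensional convex minimax problem. That problem has exponential size, and we make no claim of computational efficiency.

### 5.1 Predicting inputs from a grid

**Theorem 8.** *Whenever (1) holds, this learner satisfies*

$$\frac1n\sum_{t=1}^n\big(\epsilon^{\rm alg}_t-\epsilon^*_t\big)\le C\Big((K^2/n)^{1/3}+\gamma\Big)\log n,$$

*with $K$ as in (2). In particular, for halfspaces and polynomial motion of degree $k$ (that is, $r=1$), the average excess error is*

$$\tilde O\Big(\big(k^2d^4b^2/n\big)^{1/3}+\gamma\Big).$$

*Proof.* Since $Z_t$ is independent of the past, $\epsilon_t^{\rm alg}=\mathrm E\,\epsilon_t(\hat h_t)$. By the choice of $\hat h_t$, we have $\epsilon_t(\hat h_t)\le\epsilon_t^*+2\max_h|\hat\epsilon_t(h)-\epsilon_t(h)|$. Now apply Theorem 7. ∎

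The theorem also covers polynomial threshold functions of fixed degree, because the monomials of a polynomially moving point move polynomially.

### 5.2 Predicting real inputs

The result does not depend on exact integer arithmetic. Let $\mathcal P$ be any distribution on trajectories with at most $r$ pieces of degree at most $k$ and with real positions in $[-1,1]^d$, and let $\mathcal D_t=\mathcal P_t$. For $0<\mu\le1$, let $\epsilon^*_t(\mu)$ be the infimum, over halfspaces, of the probability that an example is misclassified or lies within $\ell_\infty$ distance $\mu$ of the boundary. The next bound depends only on the logarithm of $\mu$.

**Theorem 9.** *There is a randomized learner such that*

$$\frac1n\sum_{t=1}^n\big(\epsilon^{\rm alg}_t-\epsilon^*_t(\mu)\big)\le\mathrm{poly}\big(d,k,r,\log(n/\mu)\big)\,n^{-1/3}.$$

*Proof.* Take a grid of spacing $\rho=\mu/(Cdkn^{k+1})$. The learner rounds each input to this grid, adds a fresh uniformly random grid point of $[-\mu/2,\mu/2]^d$, and runs the algorithm of Theorem 8. No input moves by more than $\mu$, so the best halfspace for the modified examples has error at most $\epsilon^*_t(\mu)$.

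To verify (1), round the coefficients of each polynomial piece to multiples of $\rho$. The rounded trajectory is on the grid at integer times, and it is within $(k+1)n^k\rho$ of the original. Translate it by one uniformly random grid point of $[-\mu/2,\mu/2]^d$. At every time, the law of the resulting population is within $L_1$ distance $O(dkn^k\rho/\mu)\le1/n$ of the law of the modified example. After scaling by $1/\rho$, Theorem 8 applies with $\gamma=1/n$ and $b=O(k\log n+\log(d/\mu))$. ∎

## 6 Lower bounds

In this section labels and predictions are $\pm1$, so the error of a prediction $\hat y$ is $(1-\mathrm E[y\hat y])/2$. We call $\mathrm E[y\hat y]$ its *correlation*. Both bounds use the following form of Assouad's method.

**Lemma 10.** *Suppose that for each sign vector $\sigma$ the examples have laws*

$$\mathcal D^\sigma_t(x,y)=\tfrac12\Big(p_t(x)+y\sum_i\sigma_if_{i,t}(x)\Big)\ge\tfrac14\,p(x),$$

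*and that $\sum_{t,x}f_{i,t}(x)^2/p(x)\le\theta^2$ for every $i$. If $\sigma$ is uniformly random, then every learner has correlation at most $2\theta\sum_i\|f_{i,t}\|_1$ at time $t$.*

*Proof.* Flipping $\sigma_i$ changes $\mathcal D_t^\sigma$ by a $\chi^2$ divergence of at most $8\sum_xf_{i,t}(x)^2/p(x)$. So it changes the law of the whole sample by a KL divergence of at most $8\theta^2$, and hence by at most $2\theta$ in total variation. If $\hat y_t(x)$ is the prediction that the learner would make on input $x$, it follows that $|\mathrm E[\sigma_i\hat y_t(x)]|\le2\theta$. The correlation equals $\sum_{i,x}f_{i,t}(x)\,\mathrm E[\sigma_i\hat y_t(x)]$. ∎

### 6.1 Motion along straight lines

The rate $(d/n)^{1/3}$ is the known lower bound for slow drift with $\Delta=1/n$ [BL97]. We show that motion alone forces it. In the construction, small groups of individuals come into focus one after another against a static noisy background.

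**Theorem 11.** *Let $\mathcal H$ be the class of halfspaces, and let $k=r=1$, $\gamma=0$, $n\ge Cd$ and $b\ge5\log_2n+9$. For every learner there is a population on which its average excess error is at least $c(d/n)^{1/3}$.*

*Proof.* For a small constant $c_0$, put

$$w=\lfloor c_0(dn^2)^{1/3}\rfloor,\qquad J=\lfloor n/w\rfloor,\qquad V=n^3,\qquad L=100wV.$$

Each individual lives on a uniformly random coordinate axis $i$, and we denote its coordinate there by $z$. With probability $\frac12$ it is static, has a uniformly random label, and sits at an integer $|z|\le4nL$ chosen with probability proportional to $(1+|z|/L)^{-2}$. Let $p$ be the law of the position of a static individual.

Otherwise it makes four independent choices:

- a uniform group $j\in\{1,\ldots,J\}$;
- a uniform offset $\zeta\in\{1,\ldots,L\}$;
- a number $a\in\{-1,0,1\}$, with probabilities $\frac14,\frac12,\frac14$;
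- a velocity $v$, the integer nearest to $V\xi$, where $\xi$ has a fixed smooth symmetric density on $\mathbb R$ supported in $[-1,1]$.

Its coordinate at time $t$ is $(t-jw)v+aL+\zeta$, and its label is $(-1)^a\sigma_{ij}$. All positions lie in $X$.

This family has the form required by Lemma 10. The function $f_{(i,j),t}$ is supported on axis $i$, where it equals $F_{t-jw}(z)/(2dJ)$, with

$$F_u(z)=\mathrm E\big[(-1)^a\,\mathbf 1\{uv+aL+\zeta=z\}\big].$$

Let $\rho_u=1+|u|/w$, which is at most $n$ for the values of $u$ that occur. Then $F_u$ vanishes for $|z|>2L\rho_u$, and we claim that

$$|F_u(z)|\le C\rho_u^{-3}/L.$$

For $|u|\le w$ this follows from $|F_u|\le1/L$. For $|u|>w$, let $\Psi$ be the distribution function of $\xi$. Then

$$L\Pr\{uv+\zeta=z\}=\Psi\Big(\frac z{|u|V}\Big)-\Psi\Big(\frac{z-L}{|u|V}\Big)+O(1/V).$$

Up to an error of $O(1/V)$, the quantity $-4LF_u(z)$ is thus a third difference of $\Psi$ with step $100w/|u|$. The claim follows because $\Psi'''$ is bounded and $1/V\le\rho_u^{-3}$.

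On the support of $F_u$, along any axis, we have $p\ge c/(dL\rho_u^2)$. Hence Lemma 10 applies with

$$\theta^2\le\frac C{dJ^2}\sum_u\rho_u^{-3}\le\frac{Cw}{dJ^2}\le Cc_0^3.$$

Also $\sum_{t,i,j}\|f_{(i,j),t}\|_1\le C\sum_u\rho_u^{-2}\le Cw$. So for small $c_0$ the learner's correlations sum to at most $w/10$.

For $(j-1)w<t\le jw$, consider the halfspace $\mathrm{sign}(\sum_i\sigma_{ij}x_i)$. On average over $\sigma$, it has zero correlation on the static individuals and on the groups other than $j$. Within group $j$ we have $|(t-jw)v|\le L/100$. Except with probability at most $1/50$, the coordinate $z$ is therefore negative when $a=-1$ and positive otherwise. The correlation within the group is at least $\frac14+\frac12-\frac14-\frac2{50}>\frac25$.

The group has mass $1/(2J)$, and there are $Jw$ such steps. At the remaining steps the best halfspace has nonnegative correlation. So the correlations of the best halfspaces sum to at least $w/5$ on average. For some $\sigma$, the average excess error is then at least $w/(20n)$. ∎

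Together, Theorems 8 and 11 determine the minimax average excess error for halfspaces. It is $n^{-1/3}$ up to logarithmic factors, for all fixed $d,k,r$, when $\gamma=0$ and $5\log_2n+9\le b\le\mathrm{polylog}\,n$.

### 6.2 Motion around a cycle

Let $\Omega$ now be an arbitrary finite set of trajectories. Run the proof of Theorem 7 with no transports, with the single function $|h(x)-y|$, and with $m=\lceil\sqrt n\rceil$ trajectories as help. The estimate with help has error $O(\sqrt{\ln(2|\mathcal H|)/m})$, and removing the help costs $O(\sqrt{m\ln|\Omega|/n})$. This gives average excess error

$$O\Big(\sqrt{\ln(2|\mathcal H||\Omega|)}\;n^{-1/4}\Big).$$

The next theorem shows that this exponent cannot be improved by counting alone, even when there are only $2n^2$ trajectories.

**Theorem 12.** *Let individuals have fixed labels and positions $x_0+vt\bmod n$, and let $\mathcal H$ be the class of halfspaces on $\{0,\ldots,n-1\}$. For $n\ge C$, every learner has average excess error at least $cn^{-1/4}$ on some population.*

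*Proof.* Put $w=\lfloor\sqrt n\rfloor$ and $\alpha=c_0n^{-1/4}$. For $1\le j\le n/(2w)$ define

$$\beta_j(t)=\alpha\max\big\{0,\,1-|t-(2j-1)w|/w\big\},\qquad s(t)=\sum_j\sigma_j\beta_j(t).$$

As a function on $\mathbb Z_n$, $s$ is bounded by $\alpha$ and has increments bounded by $\alpha/w$. Write $s(t)=\sum_v\hat s(v)e^{-2\pi ivt/n}$, with $-n/2<v\le n/2$. Parseval's identity, applied to $s$ and to its increments, gives $\sum_v|\hat s(v)|^2(1+(vw/n)^2)\le2\alpha^2$. By Cauchy–Schwarz, $\sum_v|\hat s(v)|\le C\alpha\sqrt{n/w}<1$ for small $c_0$.

Draw the velocity from a distribution $\lambda$ with $\lambda(v)>|\hat s(v)|$, and draw $x_0$ uniformly and independently. Give the label the conditional mean $\mathrm{Im}(\hat s(v)e^{2\pi ix_0/n})/\lambda(v)$. At time $t$ the position $x$ is uniform and independent of $v$, so

$$\mathrm E[y\mid x]=s(t)\sin(2\pi x/n).$$

Lemma 10 applies with $p=1/n$, $f_{j,t}(x)=\beta_j(t)\sin(2\pi x/n)/n$ and $\theta^2=2w\alpha^2\le2c_0^2$. The learner's correlation at time $t$ is at most $2\theta\sum_j\beta_j(t)$. The threshold at $n/2$, suitably oriented, has correlation at least $\frac12\sum_j\beta_j(t)$. The average of $\sum_j\beta_j(t)$ over $t$ is at least $c\alpha$, which proves the theorem for small $c_0$. ∎

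## 7 Summary and open problems

Persistence can take the place of slowness. When the individuals of a population follow polynomial paths, the best halfspace can be tracked with the same exponent as under a drift of $1/n$ per step, and with polynomial dependence on the dimension. This holds even when the past errors of a hypothesis say nothing about its present error.

Three questions remain. First, the speed enters our bounds through the number of bits $b$, or through $\log(1/\mu)$ for real inputs, and we do not know whether this dependence can be removed. Second, the upper bound grows as $d^{4/3}$ and the lower bound as $d^{1/3}$. Third, our learner comes from a minimax argument and is not efficient. Agnostic learning of halfspaces is believed to be hard even without motion, so the natural cases to consider are fixed dimension, and populations that are linearly separable at every step.
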